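# An Efficient Approximation Scheme for Stationary Deterministic Policies in Multiobjective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Foote and Chu asked how to approximate the Pareto set of stationary deterministic policies in a finite multiobjective Markov decision process (MOMDP). Their guarantee covers deterministic transitions and linear utility functions. We remove both restrictions. For any MOMDP $M$ with $k$ objectives, effective horizon $H$ and rewards in $[1,2^B]$, we compute a set of stationary deterministic policies that matches every such policy within a factor $1+\epsilon$ in all objectives at once. The algorithm is deterministic and takes time $2^{\mathrm{poly}(k,H,B,1/\epsilon)}\,|M|^{O(1)}$, where the exponent of $|M|$ is an absolute constant. We first show that none of the four parameters can be moved into the polynomial factor unless P = NP. We then show how to complete a partial policy whose returns survive the deletion of a few states. Finally, we find such partial policies by a set-valued form of value iteration.

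## 1 Introduction

A planner often has to work before its user has decided how to trade one goal against another. It can then offer a short menu containing a nearly best plan for every preference the user might hold. An approximate Pareto set is such a menu. In a Markov decision process (MDP), the simplest plans to offer are stationary deterministic policies, which prescribe one action per state.

Foote and Chu study this problem. Their $\epsilon$-Upper Envelope Value Iteration runs in polynomial time for a fixed number of objectives and approximates the optimal value of each nonnegative linear utility. Its analysis assumes deterministic transitions, and the vectors it stores need not be returns of stationary policies. They also observe that the Pareto set is not convex, so linear utilities miss some of its points.

Other work either enlarges the class of policies or gives up a polynomial running time. Chatterjee et al. [2006] give a fully polynomial scheme for randomized policies. McMahan [2024, 2025] gives approximation schemes for constrained problems using deterministic policies with memory. For stationary deterministic policies, exact achievability is NP-hard [Feinberg, 2000; Chatterjee et al., 2006], and the approximation methods of Perny et al. [2013] and Delgrange et al. [2020] solve mixed-integer programs. We know of no published polynomial-time approximation scheme for this class in general MOMDPs.

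We give a scheme for arbitrary transitions and arbitrarily many actions (Theorem 1). Its error is *relative*, and the range of the rewards enters only through its logarithm. The scheme is also *efficient*: the degree of its polynomial does not depend on the accuracy, the discount factor, the reward range or the number of objectives.

## 2 Preliminaries

### 2.1 Multiobjective Markov Decision Processes

A MOMDP $M$ has a set $S$ of $n$ states, a start state $s_0$, a finite nonempty set of actions at each state, transition probabilities $P(s'\mid s,a)$, expected rewards $r(s,a)\in\mathbb R^k$, and a discount factor $\gamma\in[0,1)$. All data are rational, and $|M|$ is their bit length. We put $H=\lceil 1/(1-\gamma)\rceil$. Unless we say otherwise, reward entries lie in $[1,2^B]$ for an integer $B\ge1$.

A *policy* is stationary and deterministic unless qualified. Its value and its return are
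$$V^\pi(s)=\mathbb E_s\sum_{t\ge0}\gamma^t r(s_t,\pi(s_t)),\qquad J(\pi)=V^\pi(s_0).$$
Inequalities between vectors are coordinatewise.

### 2.2 Approximate Pareto Sets

Following Papadimitriou and Yannakakis [2000], a set $\Pi$ of policies is an *$\epsilon$-Pareto set* if for every policy $\pi$ some $\pi'\in\Pi$ has $(1+\epsilon)J(\pi')\ge J(\pi)$. Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm that, given $M$ and $\epsilon\in(0,1]$, computes an $\epsilon$-Pareto set of at most $(8B/\epsilon)^{k-1}$ policies in time*
$$2^{(kHB/\epsilon)^{O(1)}}\cdot|M|^{O(1)}.$$
*The implied constants are absolute.*

Zero and negative rewards are handled by a shift.

**Corollary 2.** *Let $0<\eta\le1/2$.*

*(a) For rewards in $[0,1]$, one can compute a set containing, for every policy $\pi$, a policy $\pi'$ with $J(\pi')\ge J(\pi)/(1+\epsilon)-\eta\mathbf 1$. The time is $2^{\mathrm{poly}(k,H,1/\epsilon,\log(1/\eta))}|M|^{O(1)}$.*

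*(b) For rewards in $[-1,1]$, one can compute a set containing, for every policy $\pi$, a policy $\pi'$ with $\|J(\pi')-J(\pi)\|_\infty\le\eta$. The time is $2^{\mathrm{poly}(k,H,1/\eta)}|M|^{O(1)}$.*

*Proof.* For (a), apply Theorem 1 to the rewards $\mathbf 1+(H/\eta)r$. The added constant contributes at most $H$ to each return, which is $\eta$ in the original units. For (b), use the $2k$ objectives $2\pm r_i$ and $\epsilon=\eta/(3H)$. Their returns are at most $3H$, so each loses at most $\eta$. □

With $k=1$, part (b) solves the EXACT-MDP problem of Foote and Chu, which asks for a policy of prescribed return, up to tolerance $\eta$.

The proof of Theorem 1 uses the parameters
$$\Lambda=B+\lceil\log_2H\rceil,\qquad T=6H\Lambda,\qquad \alpha=\frac1{\lceil6/\epsilon\rceil},\qquad q=\frac{8k^4T^2}{\alpha^2},\qquad N=(k\Lambda+1)q^2 .$$
All values are at most $2^\Lambda$, and
$$(1+1/T)\gamma\le 1-1/(2H).\tag{1}$$

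### 2.3 Flows

A *flow* is a nonnegative vector $x(s,a)$ such that, for every $s$,
$$x(s):=\sum_a x(s,a)\;\le\;1[s=s_0]+\gamma\sum_{s',a'}x(s',a')P(s\mid s',a').\tag{2}$$
Its return is $J(x)=\sum_{s,a}x(s,a)r(s,a)$. Flows form a bounded polytope. The expected discounted action counts of any agent form a flow, even if the agent uses memory, randomizes or stops early.

Conversely, let $x$ be a flow and let $S_x=\{s:x(s)>0\}$. For $s\in S_x$, let $\theta(s)\le1$ be the ratio of the left side of (2) to the right side. On $S_x$ define
$$\varphi(a\mid s)=\frac{x(s,a)}{x(s)},\qquad K_a(s,s')=\gamma P(s'\mid s,a)\theta(s'),\qquad \mu(s)=\theta(s)1[s=s_0].$$
Let $K^\varphi(s,\cdot)=\sum_a\varphi(a\mid s)K_a(s,\cdot)$. As a row vector on $S_x$, the flow satisfies $x=\mu+xK^\varphi$, so $x=\sum_t\mu(K^\varphi)^t$. We call this system, restricted to the actions with $x(s,a)>0$, the *thinned process* of $x$.

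**Lemma 3.** *Let $x$ be a flow. Let $f:S\to[0,2^\Lambda]$ satisfy $f(s_0)\ge1$, and $f(s)\ge\gamma\sum_{s'}P(s'\mid s,a)f(s')$ whenever $x(s,a)>0$. Put $y_t=\mu(K^\varphi)^tf$. Then*
$$\sum_sx(s)f(s)=\sum_t y_t\le\sum_t(1+1/T)^ty_t\le Tf(s_0).$$

*Proof.* We have $y_t\le f(s_0)$ because $K^\varphi f\le f$, and also $y_t\le\gamma^t2^\Lambda$. For $t\le H\Lambda$ we have $(1+1/T)^t<2$, so the first $H\Lambda$ weighted terms sum to at most $2H\Lambda f(s_0)$. Since $\gamma^{H\Lambda}2^\Lambda\le1$, inequality (1) bounds the sum of the remaining terms by $4H$. □

## 3 Limits on Approximating MOMDPs

The algorithm of Foote and Chu is polynomial in $H$, $B$ and $1/\epsilon$. This cannot be retained for the whole Pareto set. The reductions below are elementary, and we include them to explain the form of the bound in Theorem 1.

**Theorem 4.** *(a) Let $k=2$ and let $Y$ be any one of $1/\epsilon$, $H$ and $B$, with the other two fixed at suitable constants. Unless P = NP, an $\epsilon$-Pareto set cannot be computed in time polynomial in $|M|$ and $Y$. Under the Exponential Time Hypothesis, it cannot be computed in time $2^{Y^{o(1)}}|M|^{O(1)}$.*

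*(b) For no function $F$ can an $\epsilon$-Pareto set always be computed in time $F(\epsilon,H,B)\,2^{o(k)}|M|^{O(1)}$.*

*Proof.* In each construction, every reward entry is 1 plus any stated bonus. For (a), it suffices to give polynomial reductions from NP-complete problems in which $Y$ is polynomially bounded.

*The parameter $1/\epsilon$.* We ask whether a graph with $\nu$ vertices and $e$ edges has a vertex cover of size $j\le\nu$. Put $Q=e+\nu(e+1)$ and $\gamma=1/2$.

The start state moves to each edge with probability $1/Q$, and to a waiting copy of each vertex with probability $(e+1)/Q$. An edge chooses an endpoint and moves there. A waiting copy moves to its vertex. A vertex chooses one of the two objectives, collects a bonus of 1 in it, and moves to a sink.

Suppose the vertices in $C$ choose the first objective and $y\le e$ edges move into $C$. The return is
$$\bigl(2+p/4,\ 2+(1-p)/4\bigr),\qquad p=\bigl((e+1)|C|+y\bigr)/Q .$$
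The value $p^*=((e+1)j+e)/Q$ is attainable exactly when the cover exists. Relative to $p^*$, any other attainable $p$ loses at least $1/(4Q)$ in one coordinate. Returns are at most $9/4$. So for $\epsilon=1/(10Q)$, an $\epsilon$-Pareto set contains a policy with $p=p^*$ exactly when the cover exists.

*The parameters $H$ and $B$.* It is NP-complete to decide whether a digraph on $\nu$ vertices with distinct terminals $a_1,b_1,a_2,b_2$ has vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [Fortune et al., 1980].

Delete the arcs leaving $b_1$ and $b_2$. Join $b_1$ to $a_2$ by a directed corridor of $\nu$ new vertices. Put a loop on every vertex that now has no outgoing arc. Actions are arcs, and the start state is $a_1$. Corridor vertices pay a bonus $\beta$ in the first objective, and $b_2$ pays $\beta$ in the second.

A policy that repeats a state cycles forever. So a policy earning both bonuses follows a simple path through the corridor to $b_2$, and this gives the two disjoint paths. Conversely, if the paths exist and $1/(1-\gamma)\le\nu$, some policy earns at least $(1+\beta\gamma^{2\nu})/(1-\gamma)$ in both objectives.

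Take either $\gamma=1-1/\nu$ and $\beta=1$, or $\gamma=1/2$ and $\beta=4^\nu$. In both cases $\beta\gamma^{2\nu}\ge1/16$, so a $\frac1{20}$-Pareto set decides the instance.

*Part (b).* Let $k=2dt$ and $\gamma=1/2$. The start state moves uniformly to one of $d$ states, each of which owns $t$ pairs of objectives. Each of these states has $2^t$ actions leading to a sink, one for each way of placing a bonus of 1 on one member of each of its pairs. For $\epsilon=1/(5d)$, all $2^{k/2}$ policies are needed, while $|M|=2^{k/(2d)}\mathrm{poly}(k)$. Fix $d$ larger than twice the claimed exponent of $|M|$, and let $t$ grow. □

## 4 Deterministic Policies via Rounding

A *partial policy* $\rho$ prescribes actions on a set $W$ of states with $s_0\in W$. The other states are *free*. For a set $D$ of free states, let $X(\rho,D)$ be the polytope of flows that vanish on $D$ and use only the action $\rho(s)$ at each $s\in W$.

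We call $\rho$ *robust for* $z\in\mathbb R^k$ if, for every set $D$ of at most $N$ free states, some $x\in X(\rho,D)$ has $J(x)\ge z$.

This section turns a robust partial policy into a policy with return nearly $z$. Feinberg and Rothblum [2012] study how to split a randomized stationary policy into deterministic ones while preserving its expected return. We need a splitting that also has small variance. The proof is in Section 6.

**Lemma 5.** *Consider the thinned process of a flow $x$, and let $F$ be its set of states with at least two actions. Write $\widetilde V^\sigma$ and $\widetilde J(\sigma)=\mu\widetilde V^\sigma$ for the value and return of a policy $\sigma$ in this process. There is a distribution on these policies such that, for each objective $i$ and each function $f$ with $f\ge\widetilde V_i^\sigma$ for all $\sigma$,*
$$\mathbb E\,\widetilde J_i(\sigma)=J_i(x),\qquad \operatorname{Var}\widetilde J_i(\sigma)\le\sum_{s\in F}\bigl(x(s)f(s)\bigr)^2 .$$

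This bound involves the best possible values, which may be exponentially larger than $z$. To obtain a relative error, we delete states until no small further deletion found by the algorithm halves an optimal value. We then mix in a little of a good flow for each objective. The surplus pays for the rounding error.

Given $D$, let $\overline V_i$ be the optimal value function for objective $i$ when $\rho$ is obeyed and the process stops on entering $D$. Put
$$u_i=\overline V_i(s_0),\qquad h(s)=\sum_i\overline V_i(s)/u_i,\qquad \kappa=kT/q .$$
Since $s_0\notin D$, we have $1\le u_i\le2^\Lambda$. The *load* of $s$ under a flow $x$ is $x(s)h(s)$. Lemma 3, applied to each $\overline V_i$, gives
$$\sum_sx(s)h(s)\le kT=q\kappa\qquad\text{for all }x\in X(\rho,D).\tag{3}$$

**Algorithm 1** ROUND

**Input:** A vector $z$ and a partial policy $\rho$ robust for $z$.
**Output:** A list of policies.

1. Set $D\leftarrow\emptyset$.
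2. Compute $u$ and $h$ for $D$. Set $z^0=z$, and $z^i=(u_i/2)e_i$ for $1\le i\le k$, where $e_i$ is the $i$th unit vector.
3. For each $i=0,\dots,k$, set $D'\leftarrow\emptyset$ and repeat the following $q$ times.
   - Find $x\in X(\rho,D\cup D')$ with $J(x)\ge z^i$. If there is none, set $D\leftarrow D\cup D'$ and restart at step 2.
   - Add to $D'$ every free state whose load under $x$ exceeds $\kappa$.
4. Find a vertex $x$ of the polytope
$$x\in X(\rho,D),\qquad x(s)h(s)\le2\kappa\ \text{ for free }s,\qquad J(x)\ge(1-\alpha)z+\frac{\alpha}{2k}u.\tag{4}$$
5. Return all policies that choose an action with $x(s,a)>0$ at each $s\in S_x$, using a fixed default action elsewhere.

**Proposition 6.** *ROUND takes time $2^{q+k}$ times a polynomial in $q$ and the input length. Its list contains a policy $\sigma$ with $J(\sigma)\ge(1-\alpha)z$.*

*Proof.* *Restarts.* By (3), each repetition adds at most $q$ states to $D'$, so $|D'|\le q^2$. Enlarging $D$ never increases any $u_i$, and a restart with $i\ge1$ at least halves $u_i$. There are therefore at most $k\Lambda$ restarts with $i\ge1$. Up to the first restart with $i=0$, we would have $|D\cup D'|\le(k\Lambda+1)q^2=N$. Robustness rules out such a restart. Hence the algorithm reaches step 4.

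*Feasibility of (4).* Let $x^i$ be the average of the $q$ flows found for $z^i$ in the last pass through step 3. A free state has load above $\kappa$ in at most one of these flows, because the later ones vanish there. That one load is at most $q\kappa$. So its load under $x^i$ is at most $2\kappa$. Returns of flows are nonnegative, and therefore
$$(1-\alpha)x^0+\frac\alpha k\sum_{i=1}^kx^i$$
satisfies (4).

*Length of the list.* At the vertex $x$, the tight constraints have full column rank when restricted to the positive coordinates. If (2) is tight at a state outside $S_x$, both its sides are zero, so its restriction is the zero row. By (3), at most $q$ load constraints are tight. Hence $x$ has at most $|S_x|+q+k$ positive coordinates. This is the usual count of extra actions in constrained MDPs; compare Feinberg and Shwartz [1996].

If $d_s$ actions have positive flow at $s$, the list has length
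$$\prod_{s\in S_x}d_s\le2^{\sum_s(d_s-1)}\le2^{q+k}.$$
All the other work is linear programming, so the time bound follows.

*Quality.* The thinned process obeys $\rho$, avoids $D$, and has $K_a\le\gamma P$. Thus $\widetilde V_i^\sigma\le\overline V_i$ and $\widetilde J(\sigma)\le J(\sigma)$. Its states with two or more actions are free. Lemma 5, (3) and (4) give
$$\mathbb E\sum_i\left(\frac{\widetilde J_i(\sigma)-J_i(x)}{u_i}\right)^2\le\sum_{s\text{ free}}\bigl(x(s)h(s)\bigr)^2\le2\kappa\cdot kT=\left(\frac{\alpha}{2k}\right)^2 .$$
Some listed $\sigma$ therefore has $J(\sigma)\ge J(x)-\frac\alpha{2k}u\ge(1-\alpha)z$. □

## 5 Labeled Envelope Iteration

It remains to find robust partial policies. A standard step in approximation schemes is to enumerate the few important elements of a solution. Here those elements are states and their actions, so enumeration would put $1/\epsilon$ in the exponent of $|M|$.

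We instead hash the states into buckets, as in the color coding of Alon et al. [1995], and guess only a numerical *label* for each important bucket. A label promises a return and bounds the loss caused by deleting each bucket. Promised returns also appear in Chen and Feinberg [2007] and McMahan [2024], where the final policy keeps them in memory. Here they serve only to certify robustness.

### 5.1 The Algorithm

Put
$$\delta=\frac{\alpha}{8N},\qquad m=\left(\frac{kT}{\delta}\right)^2,\qquad \xi=\frac{\delta}{T^2}.$$
Let $\Gamma$ consist of $0$ and the integer powers of $1+\xi$ in $[\xi,\,8H2^\Lambda]$. A *label* is a tuple $\lambda=(v,\ell_1,\dots,\ell_m)$ of vectors in $\Gamma^k$. We write $0$ for the all-zero label.

Carter and Wegman [1979] construct a family $\mathcal C$ of $O((n+m)^2)$ maps $c:S\to\{1,\dots,m\}$ in which any two distinct states collide under at most a $1/m$ fraction of the maps.

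A *guess* consists of a map $c\in\mathcal C$ and a map $g$ assigning to each bucket either a label or the symbol "free". It determines
$$W=\{s:g(c(s))\ne\text{free}\},\qquad \chi_b(s)=1[s\notin W,\ c(s)=b].$$

The algorithm keeps a set $\mathcal L(s)$ of labels at each state. An action $a$ *supports* the label $(v,\ell)$ at $s$ if there are points $(v^{s'},\ell^{s'})$ in the convex hull of $\mathcal L(s')$, one for each $s'$, such that
$$v\le r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v^{s'},\tag{5}$$
$$\ell_b\ge\chi_b(s)\,v+\gamma\sum_{s'}P(s'\mid s,a)\,\ell_b^{s'}\qquad(1\le b\le m).\tag{6}$$
This is a linear feasibility problem.

**Algorithm 2** Labeled Envelope Iteration

**Input:** A MOMDP $M$ and $\epsilon\in(0,1]$.
**Output:** An $\epsilon$-Pareto set.

1. For every guess $(c,g)$, do the following.
   - Set $\mathcal L(s)=\{0,g(c(s))\}$ for $s\in W$. For $s\notin W$, let $\mathcal L(s)$ contain all labels.
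   - While some label in some $\mathcal L(s)$ has no supporting action, delete it.
   - If $s_0\notin W$, or $g(c(s_0))$ was deleted from $\mathcal L(s_0)$, go to the next guess.
   - For $s\in W$, let $\rho(s)$ be an action supporting $g(c(s))$ if that label survives at $s$. Otherwise choose $\rho(s)$ arbitrarily.
   - With $(v,\ell)=g(c(s_0))$, set $z_i=v_i-N\max_b\ell_{b,i}$. Collect the policies returned by ROUND$(z,\rho)$.
2. Evaluate the collected policies. Group them by the integers $\lfloor\log_{1+\alpha}((1-\gamma)J_i)\rfloor$ for $i<k$. Return a policy with largest $J_k$ from each group.

The zero label is never deleted, since every action supports it using zero labels at all successors. Step 2 is the grid of Papadimitriou and Yannakakis [2000].

The next lemma shows that every call to ROUND has a valid input.

**Lemma 7.** *Each partial policy $\rho$ constructed in step 1 is robust for its vector $z$.*

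*Proof.* Let $D$ be a set of at most $N$ free states. Consider an agent that carries a surviving label, starting with $g(c(s_0))$ at $s_0$. At state $s$ it plays an action supporting its label. For $s\in W$ this action can always be $\rho(s)$, because at most one nonzero label is present there.

On moving to $s'$, the agent draws a new label from $\mathcal L(s')$ whose mean is the point $(v^{s'},\ell^{s'})$ in (5) and (6). It stops on entering $D$. Its flow $x$ lies in $X(\rho,D)$.

For a label $\lambda=(v,\ell)$, put $\Phi(\lambda)=v-\sum_{b\in c(D)}\ell_b$. By (5) and (6), each step from $\lambda$ to $\lambda'$ satisfies
$$\Phi(\lambda)\le r(s,a)+\gamma\,\mathbb E\,\Phi(\lambda').$$
At a state $s\in D$, (6) gives $\ell_{c(s)}\ge v$, so $\Phi\le0$ there. Since $\Phi$ is bounded, iterating the inequality until the agent stops gives $J(x)\ge\Phi(g(c(s_0)))\ge z$. □

### 5.2 Complexity

The quantities $q$, $m$ and $|\Gamma|$, and the bit lengths of the elements of $\Gamma$, are polynomial in $kHB/\epsilon$. There are $G=|\Gamma|^{k(m+1)}$ labels and $|\mathcal C|(G+1)^m$ guesses.

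One guess causes at most $nG$ deletions. Finding a deletion takes one linear program for each state, action and label, and each program has at most $nG$ variables. Each guess leads to at most one call to ROUND, whose cost is bounded by Lemma 7 and Proposition 6. The total time is
$$2^{O(km^2\log|\Gamma|)}\,|M|^{O(1)}=2^{(kHB/\epsilon)^{O(1)}}|M|^{O(1)}.$$
The polynomial in the exponent has high degree, and we make no claim of practical speed.

Each $(1-\gamma)J_i$ lies in $[1,2^B]$, and $(1+\alpha)^{1/\alpha}\ge2$. So step 2 returns at most $(1+B/\alpha)^{k-1}\le(8B/\epsilon)^{k-1}$ policies.

### 5.3 Error Bounds

**Lemma 8.** *For every policy $\pi$, some guess leads to a call to ROUND with $z\ge(1-\alpha)J(\pi)$.*

*Proof.* Write $V=V^\pi$ and $J=J(\pi)$, let $x$ be the flow of $\pi$, and let $r_t=r(s_t,\pi(s_t))$. Define the *importance* of a state by
$$\omega(s)=\sum_i x(s)V_i(s)/J_i .$$
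Lemma 3, applied to each $V_i$, gives
$$\sum_sx(s)V(s)\le\sum_t(1+1/T)^t\gamma^t\,\mathbb E\,V(s_t)\le TJ.\tag{7}$$
In particular $\sum_s\omega(s)\le kT$. Let $U=\{s:\omega(s)\ge\delta\}$. This set contains $s_0$.

*Choosing the hash.* By averaging over $\mathcal C$, some $c$ satisfies
$$\sum_{s\ne s',\ c(s)=c(s')}\omega(s)\omega(s')\le\frac{(kT)^2}{m}=\delta^2,$$
where the sum is over ordered pairs. Let $W=c^{-1}(c(U))$ and $Z=W\setminus U$. The inequality has three consequences.

1. The map $c$ is injective on $U$, since a collision would contribute at least $2\delta^2$.
2. The total importance of $Z$ is at most $\delta$, since each state of $Z$ collides with a state of $U$.
3. A bucket outside $c(U)$ has total importance $y\le2\delta$, since $y^2\le\delta y+\delta^2$.

*Choosing the labels.* We absorb rounding errors by changing the discount factor slightly. Let $\tau$ be the first time the process is in $Z$. Under $\pi$, define
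$$V'(s)=\mathbb E_s\sum_{t<\tau}\Bigl(\frac{\gamma}{1+\xi}\Bigr)^tr_t,\qquad
L_b(s)=\mathbb E_s\sum_{t\ge0}\bigl((1+\xi)\gamma\bigr)^t\bigl(\xi\mathbf 1+\chi_b(s_t)V(s_t)\bigr).$$
The entries of $V'$ are zero on $Z$ and lie in $[1,2^\Lambda]$ elsewhere. By (1), the entries of $L_b$ lie in $[\xi,4H2^\Lambda]$.

For $s\in Z$, let $\lambda(s)=0$. For $s\notin Z$, obtain $\lambda(s)=(v(s),\ell(s))$ by rounding $V'(s)$ down and each $L_b(s)$ up to $\Gamma^k$. At every state, $V'\le(1+\xi)v$ and $\ell_b\le(1+\xi)L_b$.

Let $P^\pi$ be the transition matrix of $\pi$. Since $v\le V'\le V$, for $s\notin Z$ we get
$$v(s)\le V'(s)=r(s,\pi(s))+\tfrac{\gamma}{1+\xi}(P^\pi V')(s)\le r(s,\pi(s))+\gamma(P^\pi v)(s),$$
$$\ell_b(s)\ge L_b(s)\ge\chi_b(s)V(s)+(1+\xi)\gamma(P^\pi L_b)(s)\ge\chi_b(s)v(s)+\gamma(P^\pi\ell_b)(s).$$
So the labels $\lambda(s)$ support one another through the actions of $\pi$.

Set $g(c(s))=\lambda(s)$ for $s\in U$, and declare the other buckets free. This is well defined by consequence 1, and it determines the set $W$ above. Every $\lambda(s)$ is initially in $\mathcal L(s)$. None of these labels can be the first of them to be deleted, so all survive.

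*The label at the start state.* We have $(1+\xi)^{-t}\ge1-\xi t$ and $\sum_tt\gamma^t\,\mathbb E\,r_t\le\sum_sx(s)V(s)$. Stopping on $Z$ loses at most $\sum_{s\in Z}x(s)V(s)\le\delta J$, by consequence 2. With (7), this gives $V'(s_0)\ge(1-\delta-\xi T)J$. Hence
$$v(s_0)\ge(1-3\delta)J .$$

Convexity of $y\mapsto(1+y)^t$ on $[0,1/T]$ gives $(1+\xi)^t\le1+\xi T(1+1/T)^t$. By (1), consequence 3, (7) and $J\ge\mathbf 1$,
$$L_b(s_0)\le2H\xi\mathbf 1+\sum_s\chi_b(s)x(s)V(s)+\xi T^2J\le4\delta J .$$
Thus $\ell_b(s_0)\le5\delta J$, and $z\ge(1-3\delta-5N\delta)J\ge(1-\alpha)J$. □

*Proof of Theorem 1.* The time and size bounds are in Section 5.2. Fix a policy $\pi$. By Lemmas 7 and 8 and Proposition 6, step 1 collects a policy with return at least $(1-\alpha)^2J(\pi)$. Step 2 loses at most a further factor $1+\alpha$. Some returned policy $\pi'$ therefore has
$$J(\pi')\ge(1-\alpha)^3J(\pi)\ge(1-\epsilon/2)J(\pi)\ge J(\pi)/(1+\epsilon).\qquad\square$$

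## 6 Appendix: Proof of Lemma 5

Choosing an action independently at each state does not preserve expected returns, because a trajectory can revisit a state. We correct the product distribution by a determinant. The path expansion (9) below is the classical formula for loop-erased random walk, which also underlies the algorithm of Wilson [1996]; see Lawler and Limic [2010].

We work in the thinned process with one objective, and drop the tildes and the index $i$. Thus $V^\sigma=(I-K^\sigma)^{-1}r^\sigma$ and $J(\sigma)=\mu V^\sigma$. The same notation applies to the randomized policy $\varphi$, for which $J(\varphi)=J(x)$. The distribution we construct does not depend on the objective.

**Removing states without a choice.** Let $C=S_x\setminus F$ and $R=(I-K_{CC})^{-1}$. Observe the process only on $F$. This replaces its data by
$$K_a(s,F)+K_a(s,C)RK_{CF},\qquad r(s,a)+K_a(s,C)Rr_C,\qquad \mu_F+\mu_CRK_{CF}.$$
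These data are nonnegative, and the rows still sum to at most $\gamma$. Values and expected visit counts on $F$ are unchanged. Every return decreases by the same constant $\mu_CRr_C$. We may therefore assume that $F$ is the whole state set. If $F$ is empty, there is nothing to prove.

**The distribution.** For $Y\subseteq F$, let $\Delta_Y(\sigma)=\det(I-K^\sigma_{YY})$, with $\Delta_\emptyset=1$. These determinants are positive, since $I-tK^\sigma_{YY}$ is invertible for all $t\in[0,1]$.

Let $\mathbb E_0$ denote expectation when the actions $\sigma(s)\sim\varphi(\cdot\mid s)$ are independent. Let $d^\sigma$ be any vector on $Y$ whose entry at $s$ depends only on $\sigma(s)$, and let $d^\varphi$ be its mean. Then
$$\mathbb E_0\Delta_Y(\sigma)=\Delta_Y(\varphi),\qquad
\mathbb E_0\bigl[\Delta_Y(\sigma)(I-K^\sigma_{YY})^{-1}d^\sigma\bigr]=\Delta_Y(\varphi)(I-K^\varphi_{YY})^{-1}d^\varphi.\tag{8}$$
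Indeed, by Cramer's rule each quantity being averaged is a determinant with independent rows, and a determinant is linear in each row.

Give $\sigma$ the probability
$$w(\sigma)=\frac{\Delta_F(\sigma)}{\Delta_F(\varphi)}\prod_{s\in F}\varphi(\sigma(s)\mid s).$$
By (8), these probabilities sum to 1 and $\mathbb E_wV^\sigma=V^\varphi$. This proves the claim about the mean. It also shows that $V^\varphi\le f$.

**A path expansion.** Fix $\sigma$ or $\varphi$, and suppress it from the notation. For the process killed on leaving $Y$, let $V_Y$ be the value and $G_Y=(I-K_{YY})^{-1}$. Splitting each walk from $s$ at its last visit to $s$ gives
$$V_Y(s)=G_Y(s,s)\Bigl(r(s)+\sum_{s'\in Y\setminus\{s\}}K(s,s')V_{Y\setminus\{s\}}(s')\Bigr).$$
Also, $G_Y(s,s)=\Delta_{Y\setminus\{s\}}/\Delta_Y$.

For a sequence $p=(p_0,\dots,p_l)$ of distinct states, put
$$A(p)=\mu(p_0)K(p_0,p_1)\cdots K(p_{l-1},p_l)\,r(p_l).$$
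Iterating the identity for $V_Y$ gives
$$J=\sum_p\nu(p),\qquad
\nu(p)=A(p)\prod_{j=0}^lG_{F\setminus\{p_0,\dots,p_{j-1}\}}(p_j,p_j)=A(p)\frac{\Delta_{F\setminus p}}{\Delta_F}.\tag{9}$$

Apply the same expansion to $\varphi$ on $F\setminus\{s\}$. Shrinking the domain can only decrease the factors $G$. Hence $\sum_{p\not\ni s}\nu_\varphi(p)$ is at least the return collected before the first visit to $s$. That return is at least $J(\varphi)-x(s)V^\varphi(s)$, so
$$\sum_{p\ni s}\nu_\varphi(p)\le x(s)V^\varphi(s)\le x(s)f(s).\tag{10}$$

**The second moment.** Fix $p$ and let $Y=F\setminus p$. Stop the process when it first enters $p$, and pay $f(s)$ if it enters at $s$. The resulting return is
$$Z_p(\sigma)=\mu_pf_p+\mu_Y(I-K^\sigma_{YY})^{-1}\bigl(r^\sigma_Y+K^\sigma_{Yp}f_p\bigr).$$
Since $f\ge V^\sigma$, we have $J(\sigma)\le Z_p(\sigma)$. Under $\varphi$, the weight of first entering $p$ at $s$ is at most $x(s)$, so
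$$Z_p(\varphi)\le J(\varphi)+\sum_{s\in p}x(s)f(s).\tag{11}$$

The factor $A_\sigma(p)$ depends only on the actions on $p$, and $\mathbb E_0A_\sigma(p)=A_\varphi(p)$ because the states of $p$ are distinct. The factor $\Delta_Y(\sigma)Z_p(\sigma)$ depends only on the other actions, and its mean is $\Delta_Y(\varphi)Z_p(\varphi)$ by (8).

Expand one copy of $J(\sigma)$ by (9), and bound the other by $Z_p(\sigma)$. This gives
$$\begin{aligned}
\mathbb E_wJ(\sigma)^2
&=\frac1{\Delta_F(\varphi)}\sum_p\mathbb E_0\bigl[A_\sigma(p)\,\Delta_{F\setminus p}(\sigma)\,J(\sigma)\bigr]\\
&\le\sum_p\nu_\varphi(p)\,Z_p(\varphi)\\
&\le J(\varphi)^2+\sum_{s\in F}x(s)f(s)\sum_{p\ni s}\nu_\varphi(p)\\
&\le J(\varphi)^2+\sum_{s\in F}\bigl(x(s)f(s)\bigr)^2 .
\end{aligned}$$
The last two steps use (11) and (10). Subtracting $J(\varphi)^2$ proves the variance bound. □

## References

N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

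J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2), 1979.

K. Chatterjee, R. Majumdar and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

R. C. Chen and E. A. Feinberg. Non-randomized policies for constrained Markov decision processes. *Mathematical Methods of Operations Research*, 66(1), 2007.

F. Delgrange, J.-P. Katoen, T. Quatmann and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020. arXiv:1910.11024.

E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1), 2000.

E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1), 2012.

E. A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research*, 21(4), 1996.

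D. Foote and B. Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley.

S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2), 1980.

G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024. arXiv:2405.14183.

J. McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

P. Perny, P. Weng, J. Goldsmith and J. P. Hanna. Approximation of Lorenz-optimal solutions in multiobjective Markov decision processes. In *UAI*, 2013. arXiv:1309.6856.

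D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.
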